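\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SO}{SO}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Agent Joining Theorem for Non-Uniform Scaling Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Laplacian-based control of non-uniformly scaled formations relies on three properties: the Laplacian is positive semi-definite, its kernel is the desired shape space, and its follower block is positive definite. He and Jing proved that a local update preserves all three, in any dimension, when a new follower is attached to two agents whose nominal positions differ along every scaling axis. This paper proves their theorem, under the same hypotheses, from one block triangular factorization. The proof needs no leader/follower case analysis, no Schur complement criterion, no block inversion formula, and no dimension count.
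\end{abstract}

\begin{keyword}
Formation control, Open multi-agent systems, Matrix-valued Laplacian.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A formation that can be stretched by a different factor along each axis can pass through a narrow gap without shrinking in every direction. Linear controllers achieve such maneuvers when the admissible configurations form the kernel of a suitable Laplacian. Affine formation control does this with scalar weights \citep{Zhao2018}. The matrix-valued constraints of \cite{he2025} allow non-uniform scaling with sparser graphs and only two leaders.

When an agent joins, the Laplacian must be enlarged without losing its spectral properties. For scalar weights, vertex addition was studied by \cite{Yang2019} and \cite{Li2026}. For non-uniform scaling, the main theorem of \cite{he2026a} shows that two suitably placed neighbors suffice. Its proof distinguishes three cases, according to how many of these neighbors are leaders. Two of the cases use nested Schur complements and a block inversion formula, and the kernel is then found by comparing dimensions. A sequel \citep[Theorem~1]{he2026b} allows any two agents to be leaders, under a stronger assumption on the nominal positions. We have not examined the appendix in which that variant is proved, so our comparisons of proofs refer to \cite{he2026a}.

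The observation behind this paper is that the update becomes block diagonal once the position of the new agent is replaced, as a variable, by the residual of its constraint. The contributions are the following.
\begin{enumerate}
\item A self-contained proof of the theorem of \cite{he2026a}, in which all three properties are read off from this change of variables (Theorem~\ref{thm:main}).
\item A short deduction of the spectral conclusions of the variant with arbitrary leader pairs (Corollary~\ref{cor:leaders}).
\end{enumerate}

The construction and the theorem are due to He and Jing. The tool is classical: it is the block $LDL^\top$ factorization that underlies the theory of Schur complements \citep{zhang2005}, and Gaussian elimination was applied to stress matrices by \cite{Alfakih2012}. Identifying the kernel by extending a transformation from the old agents to the new one parallels the gluing argument of \citet[Lemma~10]{Connelly2011}; see also \cite{Ratmanski2010}. None of these results is invoked in the proofs below.

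\section{Preliminaries and Problem Statement}

\subsection{Notation and Graph Theory}

For a symmetric matrix $A$, we write $A\succeq0$ if $z^\top Az\ge0$ for all $z$, and $A\succ0$ if the inequality is strict for all $z\ne0$. The $l$-th coordinate of $x\in\mathbb R^d$ is $x^l$, and $\diag(x)$ has diagonal entries $x^1,\dots,x^d$.

The agents are the vertices of a bidirectional graph $G=(V,E)$ with $V=\{1,\dots,n\}$. A matrix-valued Laplacian of $G$ is a matrix $L\in\mathbb R^{dn\times dn}$ with $d\times d$ blocks, whose block rows sum to zero and whose off-diagonal blocks vanish outside $E$. Each agent is a leader or a follower. Deleting the rows and columns of the leaders from $L$ leaves the follower block $L_{ff}$.

\subsection{Non-Uniform Scaling Formation Control}

A nominal formation $(G,\tilde p,R)$ assigns a position $\tilde p_k\in\mathbb R^d$ to each agent $k$. The columns of $R\in\SO(d)$ are the scaling axes, and
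\[
q_k=R^\top\tilde p_k
\]
lists the coordinates of $\tilde p_k$ along them. A maneuver with scaling $s\in\mathbb R^d$ and translation $\tau\in\mathbb R^d$ sends agent $k$ to
\[
p_k^*(s,\tau)=R\diag(s)R^\top\tilde p_k+\tau .
\]
The desired shape space $\varPi(\tilde p)$ consists of the stacked vectors $p\in\mathbb R^{dn}$ for which some pair $(s,\tau)$ gives $p_k=p_k^*(s,\tau)$ for all $k\in V$.

\subsection{Problem Statement}

The Laplacian is required to satisfy
\begin{equation}\label{eq:spec}
L\succeq0,\qquad \ker(L)=\varPi(\tilde p),\qquad L_{ff}\succ0 .
\end{equation}
As in \cite{he2026a}, a new agent $v$ with an arbitrary nominal position $\tilde p_v$ joins as a follower. We put $\tilde p^+=[\tilde p^\top,\tilde p_v^\top]^\top$ and define $q_v$, $p_v^*$ and $\varPi(\tilde p^+)$ as above.

\begin{prob}[Agent Joining]
Given $L$ satisfying \eqref{eq:spec}, obtain by a local update a Laplacian $L^+$ that satisfies \eqref{eq:spec} for $\tilde p^+$.
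\end{prob}

\section{Dynamic Agent Joining by Triangular Factorization}

We recall the constraint and the update, prove the theorem, and then consider a change of leaders.

\subsection{Matrix-Valued Constraints}

Agent $v$ selects two agents $i,j\in V$ and uses the weights
\begin{align*}
W_{jv}&=\diag(q_j-q_v)R^\top,\\
W_{vi}&=\diag(q_v-q_i)R^\top,\\
W_{vv}&=W_{jv}+W_{vi}=\diag(q_j-q_i)R^\top .
\end{align*}
Call two agents $a,b$ \emph{separated} if $q_a^l\ne q_b^l$ for all $l=1,\dots,d$. The following is the hypothesis of \cite{he2026a}. It says exactly that $W_{vv}$ is invertible.

\begin{assum}\label{ass:sep}
Agents $i$ and $j$ are separated.
\end{assum}

For every $(s,\tau)$, the points $p_k^*=p_k^*(s,\tau)$ satisfy the constraint of \cite{he2025}:
\begin{equation}\label{eq:con}
W_{jv}p_i^*+W_{vi}p_j^*=W_{vv}p_v^* .
\end{equation}
Indeed, the terms in $\tau$ agree by the definition of $W_{vv}$, and the $l$-th coordinate of what remains is $s^l$ times the identity
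\[
(q_j^l-q_v^l)\,q_i^l+(q_v^l-q_i^l)\,q_j^l=(q_j^l-q_i^l)\,q_v^l .
\]

\subsection{Positive Semi-Definite Laplacian Construction}

Define $B\in\mathbb R^{d\times dn}$ by $Bp=W_{jv}p_i+W_{vi}p_j$. For a $d\times d$ design matrix $D\succ0$, the update is
\begin{equation}\label{eq:update}
L^+=\begin{bmatrix}L&0\\0&0\end{bmatrix}
+\begin{bmatrix}B&-W_{vv}\end{bmatrix}^\top D\begin{bmatrix}B&-W_{vv}\end{bmatrix}.
\end{equation}
This is the matrix in equations (10)--(12) of \cite{he2026a}, written without moving $i$ and $j$ to the end of $V$. There $D$ is taken to be diagonal, which we do not need.

\begin{thm}[\cite{he2026a}]\label{thm:main}
Let $(G,\tilde p,R)$ be a nominal formation in $\mathbb R^d$ whose Laplacian $L$ satisfies \eqref{eq:spec}. Let $v$ join as a follower, with $i,j\in V$ satisfying Assumption~\ref{ass:sep}. Then, for every $D\succ0$, the matrix \eqref{eq:update} satisfies
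\[
L^+\succeq0,\qquad \ker(L^+)=\varPi(\tilde p^+),\qquad L^+_{ff}\succ0 .
\]
\end{thm}

\begin{pf}
Written as a single product, \eqref{eq:update} reads
\begin{equation}\label{eq:factor}
L^+=T^\top\begin{bmatrix}L&0\\0&D\end{bmatrix}T,
\qquad
T=\begin{bmatrix}I&0\\B&-W_{vv}\end{bmatrix}.
\end{equation}
Hence $L^+\succeq0$. The block triangular matrix $T$ is invertible because $W_{vv}$ is.

Deleting the leaders' rows and columns from \eqref{eq:update} replaces $L$ by $L_{ff}$ and $B$ by its follower columns, and leaves $D$ and $W_{vv}$ unchanged. So $L^+_{ff}$ also factors as in \eqref{eq:factor}, with an invertible outer factor and with diagonal blocks $L_{ff}\succ0$ and $D\succ0$ in the middle. Hence $L^+_{ff}\succ0$.

Since $T^\top$ is invertible, \eqref{eq:factor} shows that $(p,p_v)\in\ker(L^+)$ if and only if
\[
Lp=0\qquad\text{and}\qquad W_{vv}p_v=Bp .
\]
The first equation says that, for some $(s,\tau)$, $p_k=p_k^*(s,\tau)$ for all $k\in V$. For such $p$, the second equation has exactly one solution $p_v$, and by \eqref{eq:con} it is $p_v^*(s,\tau)$. Hence $\ker(L^+)=\varPi(\tilde p^+)$. \hfill$\square$
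\end{pf}

\begin{rem}
In two of their three cases, \cite{he2026a} find that eliminating $v$ from a small submatrix of $L^+_{ff}$ restores the corresponding block of $L_{ff}$. Equation \eqref{eq:factor} expresses this cancellation for the whole matrix, without computing an inverse. The cases disappear because the roles of $i$ and $j$ only determine which columns of $B$ are deleted, and the invertibility of $T$ does not depend on $B$. Assumption~\ref{ass:sep} cannot be dropped: if $W_{vv}y=0$ with $y\ne0$, then $(0,y)\in\ker(L^+)$ by \eqref{eq:update}, so $L^+_{ff}$ is singular.
\end{rem}

\begin{rem}
The block rows of $L^+$ sum to zero, since $\varPi(\tilde p^+)$ contains the configurations with $s=0$. The update changes only blocks indexed by $i,j,v$, and in particular it adds $W_{jv}^\top DW_{vi}$ to block $(i,j)$. If $i$ and $j$ are adjacent, as \cite{he2026b} require, then $L^+$ is a Laplacian of the graph obtained by linking $v$ to $i$ and $j$. Otherwise a link between $i$ and $j$ is in general needed as well. Theorem~\ref{thm:main} holds in both situations.
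\end{rem}

\subsection{Leader Selection after Joining}

\begin{cor}\label{cor:leaders}
Under the hypotheses of Theorem~\ref{thm:main}, the follower block of $L^+$ is positive definite for every leader set in $V\cup\{v\}$ that contains two separated agents.
\end{cor}

\begin{pf}
Let $a,b$ be separated leaders. Since $L^+\succeq0$, it suffices to show that $z=0$ whenever $z$ vanishes on the leaders and $z^\top L^+z=0$. Semi-definiteness places such a $z$ in $\ker(L^+)$, so $z_k=p_k^*(s,\tau)$ for all $k$, with a common $(s,\tau)$. Then
\[
0=R^\top(z_a-z_b)=\diag(s)(q_a-q_b)
\]
gives $s=0$. Thus $\tau=z_a=0$ and $z=0$. \hfill$\square$
\end{pf}

Theorem~1 of \cite{he2026b} assumes that all pairs of agents in $V\cup\{v\}$ are separated. Its three spectral conclusions, for any two leaders, therefore follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:leaders}. Its assertions about which edges are added or modified, and their minimality, are not treated here.

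\section{Numerical Example}

Consider the planar example of \cite{he2026a}, with $R=D=I_2$, $(i,j,v)=(5,6,7)$ and
\[
\tilde p_5=\begin{bmatrix}0\\-2\end{bmatrix},\quad
\tilde p_6=\begin{bmatrix}-2\\-3\end{bmatrix},\quad
\tilde p_7=\begin{bmatrix}-1\\-2.1\end{bmatrix}.
\]
Writing $p_k=[x_k,y_k]^\top$, equation \eqref{eq:factor} gives the quadratic form of $L^+$ as
\[
p^\top Lp+(2x_7-x_5-x_6)^2+(y_7-0.9y_5-0.1y_6)^2 .
\]
Expanding the squares recovers their weight increments: $\diag(1,0.09)$, $\diag(-2,-0.9)$ and $\diag(-2,-0.1)$ on the pairs $(5,6)$, $(5,7)$ and $(6,7)$. The squares vanish exactly when agent $7$ divides the interval between agents $5$ and $6$ in the nominal ratio on each axis. Scaling and translating the axes preserves this condition, which is the content of \eqref{eq:con}.

\section{Conclusion}

When the two selected neighbors differ along every scaling axis, the updated Laplacian of He and Jing is congruent to the direct sum of the old Laplacian and the design matrix. The same holds for the follower blocks. Together with one scalar identity, this proves their agent joining theorem in every dimension.

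\end{document}
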